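# Deep interacting circuits with a conserved charge form provable and scalable quantum Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Gaussian processes turn partial knowledge of an unknown evolution into a Bayesian prior. The priors known to be both provably Gaussian and resolvable with polynomially many shots describe evolutions that are few-qubit, free-fermionic or shallow. Here we show that one conservation law removes these restrictions. We consider brickwork circuits of Haar-random charge-conserving gates on a ring of $L$ sites, each holding a charged qubit and a neutral qudit of any dimension $q\ge2$. At large depth $t\le L^2$, we prove that the expectation value of a coarse-grained charge is asymptotically a Gaussian process, with no condition on the input states. Its kernel is of order $t^{-1/2}$, up to logarithms, on natural datasets, and can be estimated from single copies of the data. For smooth density profiles we find the exact limiting kernel, and we show that Gaussian process regression is asymptotically Bayes optimal. The proof rests on a local equilibration bound for individual circuits that is optimal up to a logarithm and uses no large-$q$ expansion.

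## I. Introduction

A Bayesian learner needs a prior that describes the process it is learning. Jäger *et al.* [1] built a framework for quantum learning on this principle. They call a quantum Gaussian process (QGP) *provable* if the outputs of the unknown unitary can be shown to be jointly Gaussian, and *scalable* if polynomially many shots suffice for inference. Haar-random unitary, orthogonal and symplectic evolutions meet both requirements only on $O(\log n)$ qubits [2,3], and the same holds for uniformly random channels [4]. Reference [1] found a family that acts on all qubits, namely free fermions, and asked for more. Interacting circuits are known to give Gaussian processes when their light cones are small [5]. Deep unstructured circuits, however, have exponentially small kernels [6].

In this work we obtain a provable and scalable QGP for deep interacting dynamics. We use the circuits of Khemani, Vishwanath and Huse [7], a standard model of chaotic diffusive transport (see also [8]). Their average is a classical exclusion process. The QGP describes how a particular circuit departs from that average.

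Previous results on these departures come from replica expansions and numerics. In particular, McCulloch *et al.* [9] predicted a circuit-to-circuit variance of order $t^{-1/2}$ for the charge transferred across a domain wall. Related fluctuations have been computed in quantum exclusion processes [10]. Rigorous classical analogues are known for random averaging processes [11,12], whose moment equations close. We confirm the exponent of Ref. [9] for every $q\ge2$ and determine the fluctuation law for arbitrary quantum inputs. To our knowledge, no such limit theorem was known for a chaotic quantum circuit at diffusive depth.

## II. Results

### A. Quantum Gaussian processes

Given a prior over unitaries $U$ and an observable $O$, consider the process
$$f_U(\rho)=\mathrm{Tr}[U\rho U^\dagger O],$$
with mean $\mu(\rho)$ and covariance kernel $\kappa(\rho,\rho')$. From labels $\boldsymbol y$ of training states with noise covariance $R$, QGP regression predicts
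$$\mu_{\rm P}(\rho)=\mu(\rho)+\boldsymbol k^\top(\boldsymbol K+R)^{-1}(\boldsymbol y-\boldsymbol\mu).\tag{1}$$
Here $\boldsymbol K$ is the kernel matrix of the training states, and $\boldsymbol k$ lists their kernel values with $\rho$. When $f_U$ is Gaussian, Eq. (1) is the Bayesian posterior mean.

### B. Charge-conserving circuits

Let $\Lambda=\mathbb Z_L$, with $L\ge8$ a multiple of four. Each site carries $\mathbb C^2\otimes\mathbb C^q$, with $q\ge2$, and has charge $n_x=|1\rangle\langle1|\otimes I$. For $q=2$ this is a ladder of $2L$ qubits.

A bond $b=\{x,x+1\}$ has charge sectors $a=0,1,2$, with projectors $\Pi_a$ and dimensions $d_a=q^2,2q^2,q^2$. A gate is an independent Haar-random unitary in each sector. Layer $s$, denoted $V_s$, applies independent gates to the bonds with $x\equiv s\pmod2$. Our prior is
$$U=V_t\cdots V_1,\qquad 1\le t\le L^2 .$$
The gates include all two-site unitaries on the neutral qudits, so the family is computationally universal. We write $\rho_s$ for the state after $s$ layers, and $\bar\rho_s=\mathbb E\rho_s$.

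For a function on sites, put $\nabla_b\phi=\phi(x)-\phi(x+1)$. We measure
$$O=\sum_x\phi(x)\,n_x,\qquad 0\le\phi\le1,\qquad\sum_b|\nabla_b\phi|\le2 .$$
The charge in any interval is an example.

Let $\phi_t=\phi$, and obtain $\phi_{s-1}$ by averaging $\phi_s$ over each bond of layer $s$. This is a discrete heat flow. Set $g_{s,b}=\nabla_b\phi_s$ for $b$ in layer $s$. Finally, let $\langle\rho,\rho'\rangle_b$ be the Hilbert–Schmidt overlap of the traceless parts of the charge-one blocks of the reduced states on $b$.

### C. Provable and scalable quantum Gaussian processes

Throughout, $C$ and $c$ are positive absolute constants, and $d_{\rm W}$ is the 1-Wasserstein distance.

**Theorem 1 (Provable QGP).** *The process $f_U$ has mean and kernel*
$$\mu(\rho)=\sum_x\phi_0(x)\,\mathrm{Tr}[\rho\, n_x],\qquad 
\kappa(\rho,\rho')=\frac{q^2}{2(4q^4-1)}\sum_{s,b}g_{s,b}^2\;\mathbb E\langle\rho_{s-1},\rho'_{s-1}\rangle_b .\tag{2}$$
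*For any states $\rho^{(1)},\dots,\rho^{(N)}$ and real numbers $v_i$ with $\sum_i|v_i|\le1$,*
$$d_{\rm W}\Big(t^{1/4}\sum_iv_i\big[f_U(\rho^{(i)})-\mu(\rho^{(i)})\big],\ \mathcal N\big(0,\ \sqrt t\sum_{i,j}v_iv_j\,\kappa(\rho^{(i)},\rho^{(j)})\big)\Big)\le Ct^{-1/500}.$$

The states may be arbitrarily entangled and may depend on $L$ and $t$. The next theorem shows that $t^{-1/4}$ is the true scale of the signal.

**Theorem 2 (Scalable QGP).**

*(a) Every state satisfies $\kappa(\rho,\rho)\le Ct^{-1/2}\log^2(t+1)$.*

*(b) Let $O$ be the charge in one half of the ring, and $t\ge2$. If $\rho$ is a pure product state in which every bond has charge one with probability at least $p$, then $\kappa(\rho,\rho)\ge c\,p^2q^{-2}t^{-1/2}$. If the mean densities of $\rho$ are constant on each half and differ by $\Delta$, then $\kappa(\rho,\rho)\ge c\,\Delta^2q^{-4}t^{-1/2}$ for $C\le t\le cL^2$.*

*(c) Each label, mean and kernel entry can be estimated to error $\varepsilon t^{-1/2}$, with probability $1-\delta$, using $\mathrm{poly}(L)\,\varepsilon^{-2}\log(2/\delta)$ single-copy shots. Only the labels require the unknown $U$.*

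| Prior | Acts on | Interacting | Observable | Proved in |
|---|---|---|---|---|
| Unitary, orthogonal, symplectic | $O(\log n)$ qubits | Yes | Few-qubit | [2,3] |
| Matchgate | All qubits | No | Bounded Majorana degree, under dominance conditions | [1] |
| Charge-conserving, depth up to $L^2$ | All qubits | Yes | Coarse-grained charge, for all states | This work |

*Table I. Provable and scalable QGPs for deep evolutions.*

### D. Applications

**Hydrodynamic data.** Let $\varrho(p)=\mathrm{diag}(1-p,p)\otimes I/q$. A smooth profile $m:\mathbb R/\mathbb Z\to(0,1)$ defines the local Gibbs state $\rho[m]=\bigotimes_x\varrho(m(x/L))$. Write $m_\tau$ for the solution of $\partial_\tau m_\tau=\frac12\partial_z^2m_\tau$ with $m_0=m$.

**Theorem 3 (Limiting kernel).** *For each $q\ge2$ there is a continuous positive semidefinite kernel $\Gamma_q$ on $(0,1)^2$, with $\Gamma_q(p,p)\ge2/(4q^4-1)$, such that the following holds. Let $\phi(x)=\varphi(x/L)$ with $\varphi$ smooth, and $t=\lfloor\tau_*L^2\rfloor$ with $0<\tau_*\le1$. Then*
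$$\lim_{L\to\infty}L\,\kappa(\rho[m],\rho[\tilde m])=\int_0^{\tau_*}\!\!\int_0^1(\partial_z\varphi_{\tau_*-\tau})^2\;\partial_zm_\tau\;\partial_z\tilde m_\tau\;\Gamma_q(m_\tau,\tilde m_\tau)\,dz\,d\tau .$$

The many-body dynamics therefore enters through one function of two densities. The limiting variance is that of a stochastic heat equation whose noise current is proportional to the density gradient.

**Regression.** Gaussianity makes Eq. (1) optimal among all predictors, including those that use the exact posterior over circuits.

**Corollary 1 (Bayes optimality).** *Fix $N$ and $\sigma>0$, and let $t\to\infty$. Suppose that $\sqrt t\,\kappa$ converges on $N$ training states and one test state, and that the labels have independent $\mathcal N(0,\sigma^2t^{-1/2})$ noise. Then the mean squared error of Eq. (1) exceeds that of the best function of the labels by $o(t^{-1/2})$.*

**Local equilibration.** Our main estimate is of independent interest. Let $\mathcal E_K$ be the twirl over all charge-conserving unitaries on a set $K$ of sites, and put $h_s=\log(s+2)/(s+1)$.

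**Theorem 4.** *For every input state, interval $K$, depth $1\le s\le L^2$, and operator $A$ on the whole system with $\mathcal E_KA=0$,*
$$\mathbb E\,\big|\mathrm{Tr}[\rho_sA]\big|^2\le C|K|^42^{|K|}\,h_s\,\mathrm{Tr}[\bar\rho_sA^\dagger A].$$

The rate is optimal up to the logarithm, because a domain wall has density gradients of order $s^{-1/2}$.

## III. Discussion

Scalability does not require an exactly solvable evolution. A conserved charge carries the effect of each gate to the output with only polynomial attenuation, while scrambling makes the effects of distant gates nearly independent. Together these produce a measurable Gaussian signal.

Our results have several limits. They concern one dimension and observables linear in the charge. The exponent $1/500$ has not been optimized, and $\Gamma_q$ is given as a convergent limit rather than in closed form. We claim no computational quantum advantage.

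The condition $q\ge2$ is necessary for Theorem 4. For $q=1$, take a single particle and a hopping operator $A$ on a last-layer bond near its starting point. The left side is then at least of order $s^{-1}$, while $\mathrm{Tr}[\bar\rho_sA^\dagger A]$ is of order $s^{-1/2}$. This reflects the survival of coherence in empty regions [13]. Whether Theorem 1 holds for $q=1$ remains open.

## IV. Methods

### Sketch of the proof of Theorem 1

Let $J_b=(n_x-n_{x+1})/2$ and $\xi_{s,b}=\mathrm{Tr}[\rho_sJ_b]$. Charge conservation gives the exact identity
$$f_U(\rho)-\mu(\rho)=\sum_{s,b}g_{s,b}\,\xi_{s,b}.\tag{3}$$
For the charge in an interval, the weights live in windows of width $\sqrt t$, whereas light cones have width of order $t$. Causality alone thus gives no useful independence. We show instead that $\xi_{s,b}$ is essentially determined by the last few layers before it.

This is a second-moment statement, and we prove it in three steps. First, an entropy argument shows that the averaged dynamics equilibrates locally at rate $h_s$. Second, a second moment summed over the basis states of an interval contracts by $0.9$ at each boundary gate. This adapts the purity recursion of Ref. [14], and it holds with arbitrary operators attached outside the interval. Third, deviations from equilibrium and gate noise feed each other with a gain below one, so an induction gives Theorem 4.

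Applying that induction a second time shows that old gates are forgotten. Equation (3) becomes a sum of locally dependent terms, and Stein's method completes the proof.

---

# Supplemental Information

## A. Theory preliminaries

### 1. Twirls and the modules of a gate

For $K'\subseteq K$ we have $\mathcal E_K\mathcal E_{K'}=\mathcal E_{K'}\mathcal E_K=\mathcal E_K$. Put $\mathcal C_H=\prod_{x\in H}\mathcal E_{\{x\}}$. We call an operator *classical* if it is fixed by $\mathcal C_\Lambda$, that is, if it is a function of the charge configuration $\eta\in\{0,1\}^\Lambda$. On classical operators, $\mathcal E_K$ averages over the permutations of $K$.

Under conjugation by a gate $u$, the operators on its bond $b$ split into the span of the $\Pi_a$ and the modules
$$\mathcal B_{a'a}=\{e=\Pi_{a'}e\,\Pi_a:\mathrm{Tr}\,e=0\},\qquad D_{a'a}=\dim\mathcal B_{a'a}=d_{a'}d_a-\delta_{a'a}.$$
These modules are irreducible and pairwise inequivalent. For $q\ge2$,
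$$d_a/D_{a'a}\le q^2/(q^4-1)\le4/15,\qquad q\,d_a/D_{a'a}\le8/15.\tag{A1}$$

A *form* will mean a positive semidefinite Hermitian quadratic form on operators. For any form $\Psi$, Schur orthogonality gives
$$\mathbb E\,\Psi(u^\dagger Au)=\Psi(\mathcal E_bA)+\sum_{a',a}\frac1{D_{a'a}}\sum_{i,j}\Psi(e_j\otimes A_i).\tag{A2}$$
Here $e_i,e_j$ run over an orthonormal basis of $\mathcal B_{a'a}$, and $A_i=\mathrm{Tr}_b[e_i^\dagger A]$.

### 2. The averaged dynamics

The average of layer $s$ is $\mathcal P_s=\prod_b\mathcal E_b=\mathcal P_s\mathcal C_\Lambda$. It applies the transposition $S_b$ on each of its bonds independently with probability $1/2$. Thus $j$ consecutive layers act on configurations by a random permutation $\pi$, whose law we denote by $\nu_j$.

Along a trajectory, followed forward or backward, the midpoints of the bonds visited perform a simple random walk. After $j\le L^2$ layers a trajectory is therefore at any given site with probability at most $C/\sqrt{j+1}$.

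For $b$ in layer $s-1$ we have $\nabla_b\phi_{s-1}=\nabla_b\phi_s+\frac12(\nabla_{b-1}\phi_s+\nabla_{b+1}\phi_s)$, and the first term vanishes if $s<t$. The weights thus follow the same random walk, which gives
$$|g_{s,b}|\le \frac{C}{\sqrt{t-s+1}},\qquad\sum_bg_{s,b}^2\le \frac{C}{\sqrt{t-s+1}}.\tag{A3}$$

Let $\mathrm{Hel}(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. The next lemma combines the entropy method of Ref. [15] with a commutation argument from the proof of the detectability lemma [16].

**Lemma A.1.** *For every permutation $\sigma$ of an interval $K$, $\mathrm{Hel}(\nu_j,\sigma\nu_j)\le C|K|^2\sqrt{h_j}$.*

*Proof.* Since $\sigma$ is a product of at most $|K|^2$ adjacent transpositions, it suffices to treat $\sigma=S_b$. We may assume $j\ge2$. The distance vanishes if $b$ lies in the last layer. By translation invariance, its square has a common value $\beta_j$ on all other bonds. Prepending a layer commutes with left multiplication by $S_b$, so $\beta_j$ is nonincreasing by data processing.

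Apply the last layer in $L/4$ steps, two adjacent gates at a time. Let $\nu,\nu'$ be the laws before and after one step, and let $b$ be the bond between its two gates. This bond belongs to the previous layer and is disjoint from all other gates of the last one. Hence $S_b\nu=\nu$, and the remaining steps commute with $S_b$. It follows that
$$\beta_j\le\mathrm{Hel}(\nu',S_b\nu')^2\le4\,\mathrm{Hel}(\nu,\nu')^2\le4D_{\rm KL}(\nu\|\nu').$$
Since $\nu'$ is the average of $\nu$ over a subgroup, this divergence equals the entropy gained in the step.

No particle moves farther than $j$, so the entropy of $\nu_j$ is at most $L\log(2j+1)$. Summing over all steps of layers $2,\dots,j$ gives $(j-1)\beta_j\le16\log(2j+1)$. ∎

We need two consequences. Let $\sigma$ be a uniform permutation of $K$, and put $\lambda_j=\nu_j-\mathbb E_\sigma\sigma\nu_j$. For classical $F$ with $\mathcal E_KF=0$,
$$\mathbb EF(\pi\eta)=\sum_\pi\lambda_j(\pi)F(\pi\eta),\qquad\|\lambda_j\|_1\le C|K|^2\sqrt{h_j}.\tag{A4}$$

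**Lemma A.2.** *For such $F$ and every $\eta$, $|\mathbb EF(\pi\eta)|^2\le C|K|^42^{|K|}h_j\,\mathbb E|F(\pi\eta)|^2$.*

*Proof.* Let $P$ be the law of $\pi\eta$. Let $P_*$ be its minimum over each orbit of the permutations of $K$. Then $\sum P_*F=0$, so
$$\Big|\sum PF\Big|^2\le\sum P|F|^2\cdot\sum\frac{(P-P_*)^2}P\le\sum P|F|^2\cdot4\sum\big(\sqrt P-\sqrt{P_*}\big)^2 .$$
An orbit has at most $2^{|K|}$ elements. The last sum is therefore at most $2^{|K|}\,\mathbb E_\sigma\mathrm{Hel}(P,\sigma P)^2$. Now apply data processing and Lemma A.1. ∎

## B. Theoretical framework for charge-conserving Gaussian processes

### 1. Contraction at the boundary of a region

Let $\Psi$ be a form and $\omega$ a reference state. For $H\subseteq\Lambda$, let $T_H(\Psi)$ be the least constant such that
$$\sum_\alpha\Psi(|\alpha\rangle B)\le T_H(\Psi)\,\mathrm{Tr}[\omega B^\dagger B]\quad\text{for all linear maps }B:\mathcal H_\Lambda\to\mathcal H_{H^c}.$$
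The sum runs over an orthonormal basis of $\mathcal H_H$ and does not depend on its choice. In particular, $T_\emptyset(\Psi)$ is the best constant in $\Psi(A)\le T\,\mathrm{Tr}[\omega A^\dagger A]$.

For a random state $\rho$ with mean $\omega$, Cauchy–Schwarz gives $|\mathrm{Tr}[\rho|\alpha\rangle B]|^2\le\mathrm{Tr}[\rho|\alpha\rangle\langle\alpha|]\,\mathrm{Tr}[\rho B^\dagger B]$. Hence
$$T_H\big(\mathbb E|\mathrm{Tr}[\rho\,\cdot\,]|^2\big)\le1\quad\text{for all }H.\tag{B1}$$

**Lemma B.1 (One gate).** *Let $u$ be a gate on $b$. Give $\Psi'(A)=\mathbb E\Psi(u^\dagger Au)$ the reference state $\omega'=\mathcal E_b\omega$.*

*(i) If $b\subseteq H$ or $b\subseteq H^c$, then $T_H(\Psi')\le T_H(\Psi)$.*

*(ii) If $\mathcal E_bA=0$, then $\Psi'(A)\le\frac4{15}T_b(\Psi)\,\mathrm{Tr}[\omega'A^\dagger A]$.*

*(iii) If exactly one site of $b$ lies in $H$, then $T_H(\Psi')\le0.9\max\{T_{H\setminus b}(\Psi),T_{H\cup b}(\Psi)\}$.*

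*Proof.* For (i), write $u^\dagger|\alpha\rangle Bu$ as $(u^\dagger|\alpha\rangle)(Bu)$ or as $|\alpha\rangle(u^\dagger Bu)$, and average over $u$.

For the other parts we use the following bound. Let $G\supseteq b$, and let $e_j=e_j\Pi_a$ be orthonormal operators on $b$. For $B':\mathcal H_{b^c}\to\mathcal H_{G^c}$ and a basis $\gamma$ of $\mathcal H_{G\setminus b}$,
$$\sum_{j,\gamma}\Psi(e_j\otimes|\gamma\rangle B')\le T_G(\Psi)\,\mathrm{Tr}[\omega\,\Pi_a\otimes B'^\dagger B'].\tag{B2}$$
To see this, complete the $e_j$ to a basis of $\{e=e\Pi_a\}$ and change to matrix units $|\alpha\rangle\langle\alpha'|$. Then apply the definition of $T_G$ to each map $\langle\alpha'|\otimes B'$.

Part (ii) follows from Eqs. (A1), (A2) and (B2), because $\mathcal E_b(A^\dagger A)=\sum_{a',a,i}d_a^{-1}\Pi_a\otimes A_i^\dagger A_i$.

For (iii), let $b=\{x,y\}$ with $x\in H$. Let $\alpha$ run over a basis of $\mathcal H_x$ of definite charges, and $\gamma$ over a basis of $\mathcal H_{H\setminus b}$. Choose an orthonormal basis $w_l$ of the maps $\mathcal H_b\to\mathcal H_y$ such that $w_l=w_l\Pi_{a_l}$ and the range of $w_l$ has definite charge $c_l$. Include in this basis all nonzero maps $q^{-1/2}\langle\alpha|\Pi_a$. We call these *special* and index them by $l=(\alpha,a)$. Expand $B=\sum_lw_l\otimes B_l$, and put
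$$z_l=d_{a_l}^{-1}\mathrm{Tr}[\omega\,\Pi_{a_l}\otimes B_l^\dagger B_l],\qquad\text{so that}\quad\sum_lz_l=\mathrm{Tr}[\omega'B^\dagger B].$$

Apply Eq. (A2) to $|\gamma\rangle|\alpha\rangle B$ and sum over $\gamma$ and $\alpha$. We have
$$\mathcal E_b(|\gamma\rangle|\alpha\rangle B)=|\gamma\rangle\sum_a\frac{\sqrt q}{d_a}\,\Pi_a\otimes B_{(\alpha,a)}.$$
The first term of Eq. (A2) therefore contributes at most $T_{H\setminus b}(\Psi)\sum_{l\ \rm special}(q/d_{a_l})\,z_l$.

For the second term, project the operators $|\alpha\rangle w_l$ onto $\mathcal B_{a'a}$ and sum their Gram matrices over $\alpha$. We use two facts: $\mathrm{Tr}_x\Pi_{a'}$ is $q$ times the projector onto $n_y\in\{a'-1,a'\}$, and $\mathrm{Tr}[|\alpha\rangle w_l]=\sqrt q\,\delta_{l,(\alpha,a_l)}$. They show that the summed Gram matrix is diagonal in $l$. Its entries vanish unless $a=a_l$, and then equal
$$G_{a',l}=q\,\mathbf 1[a'-c_l\in\{0,1\}]-\frac q{d_{a_l}}\mathbf 1[a'=a_l,\ l\text{ special}].$$
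For fixed $l$, the bases of the three modules $\mathcal B_{a'a_l}$ together form an orthonormal family. By Eq. (B2), the second term contributes at most $T_{H\cup b}(\Psi)\sum_l\chi_lz_l$, where
$$\chi_l=\max_{a'}d_{a_l}G_{a',l}/D_{a'a_l}\le8/15 .$$

It remains to bound the total coefficient of each $z_l$.

- If $l$ is not special, it is at most $8/15$.
- If $l$ is special and $a_l=1$, it is at most $1/4+8/15<0.9$.
- If $l$ is special and $a_l\in\{0,2\}$, only $a'=a_l$ and $a'=1$ contribute. The coefficient is $\frac1q+\max\{\frac q{q^2+1},\frac1{2q}\}\le0.9$. ∎

We now evolve a form and its reference state by
$$\Psi_s(A)=\mathbb E\Psi_{s-1}(V_s^\dagger AV_s),\qquad\omega_s=\mathcal P_s\omega_{s-1},$$
and write $|A|_s^2=\mathrm{Tr}[\omega_sA^\dagger A]$. An *arc at time $s$* is $\emptyset$, $\Lambda$, or an interval made of bonds of layer $s+1$.

Exactly two gates of layer $s$ cross the boundary of a nontrivial arc. Adding or removing each of their bonds produces an arc at time $s-1$. Put $\theta=0.81$. Iterating Lemma B.1 gives, for an arc $H$ at time $s$,
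$$T_H(\Psi_s)\le\max\Big\{T_\emptyset(\Psi_{s-r}),\ \ \theta^r\max_{H'}T_{H'}(\Psi_{s-r}),\ \ \theta^{(L-|H|)/2}\,T_\Lambda(\Psi_{s-r})\Big\}.\tag{B3}$$
Here $H'$ runs over the nonempty arcs at time $s-r$ that lie within distance $r$ of $H$ and have $|H'|\ge|H|-2r$. The first entry can be dropped if $|H|>2r$, and the last if $|H|+2r<L$.

**Lemma B.2 (Classical parts are small).** *If $\omega$ is classical, each of $T_H(\Psi)$ and $T_H(\Psi\circ(1-\mathcal C_H))$ is at most twice the other plus $2q^{-|H|}T_\emptyset(\Psi)$.*

*Proof.* Take a product basis $\alpha$ with definite charge configurations $\eta(\alpha)$. Then $\mathcal C_H(|\alpha\rangle B)=q^{-|H|}\,\Pi_{\eta(\alpha)}\otimes B|\alpha\rangle$, where $\Pi_\eta$ projects onto the configuration $\eta$. Therefore
$$\sum_\alpha\mathcal C_H(|\alpha\rangle B)^\dagger\,\mathcal C_H(|\alpha\rangle B)=q^{-|H|}\,\mathcal C_H(B^\dagger B).$$
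This gives $T_H(\Psi\circ\mathcal C_H)\le q^{-|H|}T_\emptyset(\Psi)$. Now use $\Psi(A\pm A')\le2\Psi(A)+2\Psi(A')$. ∎

### 2. Local equilibration

We track two constants.

- $\epsilon_s(K)$ is the least constant such that $\Psi_s(A)\le\epsilon_s(K)|A|_s^2$ whenever $\mathcal E_KA=0$.
- $\delta_s$ is the least constant such that $\mathbb E\Psi_s(u^\dagger Au)\le\delta_s\,\mathbb E|u^\dagger Au|_s^2$ whenever $u$ is a gate of layer $s+1$, on a bond $b$, and $\mathcal E_bA=0$.

The Hermitian form $Q=\delta_s|\cdot|_s^2-\Psi_s$ satisfies $\mathbb EQ(u^\dagger Au)\ge Q(\mathcal E_bA)$ for every $A$. Indeed, $u^\dagger(A-\mathcal E_bA)u$ has mean zero, so the cross terms vanish. Applying this to each gate of a layer gives
$$\Psi_{s+1}(A)-\Psi_s(\mathcal P_{s+1}A)\le\delta_s\big(|A|_{s+1}^2-|\mathcal P_{s+1}A|_s^2\big).\tag{B4}$$
The bracket is nonnegative, by Jensen's inequality.

**Proposition B.3.** *Suppose that $\omega_0$ is classical and $T_H(\Psi_0)\le(1+|H|)^2$ for all arcs at time $0$. Then, for $s\le L^2$ and all intervals $K$,*
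$$\delta_s\le Ch_s,\qquad\epsilon_s(K)\le C|K|^42^{|K|}h_s .$$

*Proof.* **Step 1: $\delta$ controls $\epsilon$.** Let $\mathcal E_KA=0$, $j=\lfloor s/2\rfloor$, and $A'=\mathcal P_{s-j+1}\cdots\mathcal P_sA$. Telescoping Eq. (B4) and using $T_\emptyset(\Psi_{s-j})\le1$ gives
$$\Psi_s(A)\le\max_{s/2\le s'<s}\delta_{s'}\,|A|_s^2+|A'|_{s-j}^2 .$$
For $j\ge1$, apply Lemma A.2 to $F=\mathcal C_\Lambda A$ and average over $\omega_{s-j}$. Since $\omega_s$ is classical, $|F|_s\le|A|_s$. We obtain
$$\epsilon_s(K)\le\max_{s/2\le s'<s}\delta_{s'}+C|K|^42^{|K|}h_s,\tag{B5}$$
which is trivial for $j=0$. It thus suffices to bound $\delta_s$.

**Step 2: the induction hypothesis.** Put $M_s(H)=T_H(\Psi_s\circ(1-\mathcal C_H))$. Fix an absolute integer $r$ with $\zeta:=\theta^r(1+2r)^4\le10^{-4}$. For a large absolute constant $X$, we prove by induction on $s$ that
$$\delta_s\le Xh_s,\qquad M_s(H)\le X(1+|H|)^4h_s\quad\text{for all nonempty arcs }H\text{ at time }s.\tag{B6}$$
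Constants $C$ below may depend on $r$, but not on $X$.

Equation (B3), run back to time $0$, gives $T_H(\Psi_s)\le C(1+|H|)^2$. Lemmas B.1(ii) and B.2 then give $\delta_s\le C$ and $M_s(H)\le C(1+|H|)^2$. This proves Eq. (B6) if $s<3r$ or $L\le4r$. Since $h_s\ge c/L^2$, it also proves the bound on $M_s(H)$ when $|H|\ge L/2$.

Assume from now on that $s\ge3r$, $L>4r$ and $2\le|H|<L/2$. Let $K$ be $H$ enlarged by $r$ sites on each side, and put $\epsilon=\epsilon_{s-r}(K)$. We have $h_{s'}\le3h_s$ for $s'\ge s/3$. Equation (B5) and the induction hypothesis give
$$\epsilon\le3Xh_s+C(1+|H|)^42^{|H|}h_s.\tag{B7}$$

**Step 3: an auxiliary form.** Choose a linear projection $P$ onto $\ker\mathcal E_K$ that is orthogonal for the seminorm $|\cdot|_{s-r}$. Put $\Phi_{s-r}=\Psi_{s-r}\circ P$, and evolve this form to time $s$. It has three properties.

1. $T_\emptyset(\Phi_s)\le T_\emptyset(\Phi_{s-r})\le\epsilon$.
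2. $\Phi_{s-r}=\Psi_{s-r}$ on $\ker\mathcal C_{H'}$ for all $H'\subseteq K$, because $\ker\mathcal C_{H'}\subseteq\ker\mathcal E_K$.
3. $\Phi_s=\Psi_s$ on $\ker\mathcal E_H$.

For the third, note that the twirl over a union of bonds of a layer commutes with conjugation by that layer. Conjugation by $r$ layers therefore maps $\ker\mathcal E_H$ into $\ker\mathcal E_K$.

Properties 1 and 2 and Lemma B.2 give $T_{H'}(\Phi_{s-r})\le2M_{s-r}(H')+2\cdot2^{-|H'|}\epsilon$. Insert this in Eq. (B3), whose last entry is absent. Using $2\theta^r\le1$ and then Eq. (B7), we find
$$\begin{aligned}T_H(\Phi_s)&\le6\zeta X(1+|H|)^4h_s+2^{-\max(|H|-2r,\,0)}\,\epsilon\\&\le\big[3X+(6\zeta X+C)(1+|H|)^4\big]h_s .\end{aligned}$$

**Step 4: closing the induction.** Take $H$ to be a bond of layer $s+1$. Property 3 and Lemma B.1(ii), applied to $\Phi_s$, give
$$\delta_s\le\tfrac4{15}(3.05X+C)\,h_s\le(0.82X+C)\,h_s .$$
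For general $H$, use properties 1 and 3, Lemma B.2, and $(1+|H|)^4\ge81$. They give
$$M_s(H)\le2T_H(\Phi_s)+2\cdot2^{-|H|}\epsilon\le(0.2X+C)(1+|H|)^4h_s .$$
For large $X$ these bounds imply Eq. (B6). ∎

*Proof of Theorem 4.* Take $\Psi_s(A)=\mathbb E|\mathrm{Tr}[\rho_sA]|^2$ and $\omega_s=\bar\rho_s$. The state $\bar\rho_1$ is classical, and Eq. (B1) holds. Apply Proposition B.3 with the time origin moved to $1$. ∎

From now on $\Psi_s$ denotes this form. For it, $\delta_s\le Ch_s$ also holds at $s=0$, by Lemma B.1(ii). Since $\mathcal E_bJ_b=0$, Theorem 4 gives
$$\mathbb E\xi_{s,b}^2\le Ch_s.\tag{B8}$$

### 3. Old gates are forgotten

For $b$ in layer $s$, put $W=V_s\cdots V_{s-k+1}$ and $A^{(k)}=W^\dagger J_bW$. This operator has norm $1/2$, is supported on an interval $K$ of $2k$ sites, and satisfies $\mathcal E_KA^{(k)}=0$. Define
$$\xi^{(k)}_{s,b}=\mathrm{Tr}[\bar\rho_{s-k}A^{(k)}].$$
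It is the conditional expectation of $\xi_{s,b}$ given the last $k$ layers.

**Lemma B.4.** *If $2\le s\le L^2$ and $10\log s\le k\le s^{1/14}$, then for every input state*
$$|\xi^{(k)}_{s,b}|\le Ck^2\sqrt{h_s},\qquad\mathbb E\big(\xi_{s,b}-\xi^{(k)}_{s,b}\big)^2\le\frac{C\log^3s}{sk}.$$

*Proof.* The first bound follows from Eq. (A4).

Put $s_0=s-k$ and $s_1=\lfloor s/2\rfloor$. For an operator $A$, write $A_j=\mathcal P_{j+1}\cdots\mathcal P_{s_0}A$. The variables $\mathrm{Tr}[\rho_jA_j]$ form a martingale. The variance of $\mathrm{Tr}[\rho_{s_0}A]$ is therefore the sum of the two forms
$$\Psi^{\rm late}(A)=\Psi_{s_0}(A)-\Psi_{s_1}(A_{s_1}),\qquad\Psi^{\rm early}(A)=\Psi_{s_1}(A_{s_1})-\Psi_0(A_0).$$
We must bound their means at $A=A^{(k)}$.

*Late layers.* Equation (B4) gives $T_\emptyset(\Psi^{\rm late})\le Ch_s$. Since $\Psi^{\rm late}\le\Psi_{s_0}$, Eq. (B1) gives $T_H(\Psi^{\rm late})\le1$ for all $H$. Evolve this form through $\lfloor k/2\rfloor$ layers. By Eq. (B3), its constants on arcs become at most
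$$\max\{Ch_s,\ \theta^{\lfloor k/2\rfloor},\ \theta^{(L-|H|)/2}\}\le C'h_s(1+|H|)^2 .$$
Here we used $k\ge10\log s$, $h_s\ge c/L^2$, and $L\le(1+|H|)(1+L-|H|)$. Divide the form by $C'h_s$ and apply Proposition B.3 to the remaining $\lceil k/2\rceil$ layers, with the operator $J_b$. This gives
$$\mathbb E\,\Psi^{\rm late}(A^{(k)})\le Ch_sh_k .$$

*Early layers.* Fix $A=A^{(k)}$ and $1\le j\le s_1$, and let $F=\mathcal C_\Lambda A$. Then $A_j(\eta)=\mathbb EF(\pi''\pi'\eta)$, where $\pi'$ and $\pi''$ are independent and each spans at least $cs$ layers. By Eq. (A4) we may replace the law of $\pi''$ by a signed measure $\lambda$ with $\|\lambda\|_1\le Ck^2\sqrt{h_s}$.

Swapping a bond $b'$ in $\eta$ changes $F(\pi''\pi'\eta)$ only if $b'$ meets $\pi'^{-1}\pi''^{-1}K$. For fixed $\pi''$ this has probability at most $Ck/\sqrt s$. The sum of these probabilities over one layer is at most $2k$. Hence
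$$\sum_{b'\text{ in layer }j}\|A_j-A_j\circ S_{b'}\|_\infty^2\le Ck^2s^{-1/2}\|\lambda\|_1^2\le Ck^6s^{-1/2}h_s .$$
The difference $|A_j|_j^2-|A_{j-1}|_{j-1}^2$ is the mean variance of $A_j$ over the swaps of layer $j$. By the Efron–Stein inequality it obeys the same bound. Summing Eq. (B4), with $\sum_{j<s}\delta_j\le C\log^2s$, gives
$$\Psi^{\rm early}(A^{(k)})\le Ck^6s^{-1/2}h_s\log^2s .$$
Since $k^7\le\sqrt s$, the two estimates prove the lemma. ∎

### 4. From local sums to Gaussian processes

We use the following form of Stein's method [17]. Let $Y_i$ be centered variables with a dependency graph whose closed neighborhoods have size at most $D$. Put $\sigma^2=\mathrm{Var}\sum_iY_i$ and $\Sigma_p=\sum_i\mathbb E|Y_i|^p$. Then
$$d_{\rm W}\Big(\sum_iY_i,\ \mathcal N(0,\sigma^2)\Big)\le\frac{D^2\Sigma_3}{\sigma^2}+\frac{3\sqrt{D^3\Sigma_4}}\sigma .$$
This distance is also at most $2\sigma$. Whatever the value of $\sigma$, it is therefore at most
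$$4\max\{(D^2\Sigma_3)^{1/3},\ (D^3\Sigma_4)^{1/4}\}.\tag{B9}$$

*Proof of Theorems 1 and 2(a).* Let $O_s=\sum_x\phi_s(x)n_x$. Then $O_s=O_{s-1}+\sum_bg_{s,b}J_b$, and $O_{s-1}$ commutes with $V_s$. Telescoping $\mathrm{Tr}[\rho_sO_s]$ proves Eq. (3).

Each $\xi_{s,b}$ has mean zero over its own gate. It involves no other gate in layer $s$ or later. Terms with different indices $(s,b)$ are thus orthogonal, even for different input states. The operator $J_b$ lies in $\mathcal B_{11}$ and has $\|J_b\|_2^2=q^2/2$. Equation (A2), polarized, now gives Eq. (2). Equations (A3) and (B8) give Theorem 2(a).

For the Gaussian approximation we may assume that $t$ is large, since otherwise the variances are bounded. Put $k=\lfloor t^{1/240}\rfloor$. Let $\tilde\xi_{s,b}=\xi^{(k)}_{s,b}$ if $s\ge k^{14}$, and $\tilde\xi_{s,b}=\xi_{s,b}$ otherwise. Define
$$Y_{s,b}=t^{1/4}g_{s,b}\sum_iv_i\,\tilde\xi_{s,b}(\rho^{(i)}).$$
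The differences $\xi_{s,b}-\tilde\xi_{s,b}$ are orthogonal for the same reason as above. By Lemma B.4, replacing the variable in Theorem 1 by $\sum Y_{s,b}$ has mean squared error at most
$$C\sqrt t\sum_{s\le t}\frac{\log^3t}{sk\sqrt{t-s+1}}\le\frac{C\log^4t}k .$$

Each $Y_{s,b}$ is a function of the gates within space-time distance $k^{14}$ of $(s,b)$. We may therefore take $D\le Ck^{28}$. Equations (A3) and (B8), Lemma B.4, and $s(t-s+1)\ge t$ give
$$|Y_{s,b}|\le Ck^2t^{-1/4}\sqrt{\log t},\qquad\Sigma_2\le C\log^2t .$$
Thus $D^2\Sigma_3\le Ck^{58}t^{-1/4}\log^3t$ and $D^3\Sigma_4\le Ck^{88}t^{-1/2}\log^3t$. The bound (B9) is $O(t^{-1/360}\log t)$, and the replacement costs $O(t^{-1/480}\log^2t)$. Both are $O(t^{-1/500})$. ∎

## C. Examples and special families

### 1. Product states and domain walls

*Proof of Theorem 2(b).* For the half ring, $\nabla\phi$ consists of two opposite unit masses at distance $L/2$. The weights $g_{1,b}$ arise from them by $t'\le t$ random walk steps. Parseval's identity gives
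$$\sum_bg_{1,b}^2=\frac4L\sum_{0<j<L,\ j\text{ odd}}\cos^{2t'}(2\pi j/L)\ge ct^{-1/2}.$$
For the lower bound, keep the terms with $j\le\max\{1,L/(8\sqrt t)\}$. A pure product state as in the theorem has $\langle\rho,\rho\rangle_b\ge p^2(1-1/(2q^2))$. The terms with $s=1$ in Eq. (2) prove the first claim.

Let $\bar n_s(x)=\mathrm{Tr}[\bar\rho_sn_x]$. Keeping only the component along $J_b$ in the overlap, and using Jensen's inequality, gives
$$\mathbb E\xi_{s,b}^2\ge\frac{(\nabla_b\bar n_{s-1})^2}{4(4q^4-1)}.\tag{C1}$$
Suppose that $C\le t\le cL^2$, that $t/3\le s\le2t/3$, and that $b$ is a bond of layer $s$ within distance $\sqrt t$ of a wall. The local limit theorem for the simple random walk gives $|g_{s,b}|\ge c/\sqrt t$ and $|\nabla_b\bar n_{s-1}|\ge c|\Delta|/\sqrt t$. There are at least $ct^{3/2}$ such pairs $(s,b)$, which proves the second claim. ∎

### 2. Local Gibbs states

In this subsection constants may depend on bounds for the derivatives of the profiles. Let $x_b$ be the midpoint of $b$, and $c_s(x)$ the midpoint of the layer-$s$ bond containing $x$. Comparing the random walk with the heat flow by Taylor expansion costs $O(L^{-4})$ per step. For $1\le s\le L^2$ this gives
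$$\bar n_s(x)=m_{s/L^2}(c_s(x)/L)+O(L^{-2}).\tag{C2}$$
The same comparison for $\phi_s$ gives $Lg_{s,b}=-2\,\partial_z\varphi_{(t-s)/L^2}(x_b/L)+O(L^{-1})$ for $s<t$, and $Lg_{t,b}=O(1)$.

The next estimate is of a standard type for exclusion processes [18].

**Lemma C.1.** *For input $\rho[m]$ and $s\le L^2$, the law of the charges on any set $G$ under $\bar\rho_s$ is within $C|G|^2/L$, in $\ell^1$, of the product law with the same means.*

*Proof.* Apply layer $j$ to the product law with means $\bar n_{j-1}$. The result is a product over bonds, with one-site means $\bar n_j$. On each bond it differs from a product over sites by $(\nabla_b\bar n_{j-1})^2\le CL^{-2}$ in $\ell^1$. Telescoping over $j$, the total error is at most $CL^{-2}$ times the expected number of occasions on which two backward trajectories from $G$ share a gate.

For one pair, let $z\in\{0,\dots,L/2-1\}$ be half the difference of their bond midpoints. The function $z(L/2-z)$ is at most $L^2/16$. It has drift $-1/2$ when $z\ne0$ and increases by $L/2-1$ when $z=0$. The pair therefore shares $O(L)$ gates on average in $L^2$ layers. ∎

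*Proof of Theorem 3.* **Linear response.** Define
$$F_k(\boldsymbol p)=\mathrm{Tr}\Big[A^{(k)}\bigotimes_{x\in K}\varrho(p_x)\Big],\qquad R_k(p)=\sum_{x\in K}\big(c_{s-k}(x)-x_b\big)\,\frac{\partial F_k}{\partial p_x}(p,\dots,p).$$
The function $F_k$ is multi-affine and bounded by $1/2$, so its first and second partial derivatives are bounded. It vanishes when all $p_x$ are equal, because $\mathcal E_KA^{(k)}=0$.

The random polynomial $R_k$ depends only on the gates in a backward light cone of depth $k$. We can therefore define all $R_k$ on one infinite cone. Their joint law does not depend on $L$, $s$ or $b$.

Let $p$ and $p'$ be the value and slope of $m_{s/L^2}$ at $x_b/L$. We claim that, for $20\log L\le k\le L^{1/42}$ and $L^{1/3}\le s\le L^2$,
$$\mathbb E\big(L\xi_{s,b}-p'R_k(p)\big)^2\le\frac{CL^2\log^3L}{sk}.\tag{C3}$$

To prove this, put $j=k^{11}$. Given the last $k$ layers, $\xi^{(k)}_{s,b}$ is the mean of $(\mathcal C_\Lambda A^{(k)})(\pi\eta)$. Here $\eta$ is the configuration at time $s-k-j$, and $\pi$ spans the next $j$ layers. By Eq. (A4) and Lemma C.1, replacing the law of $\eta$ by a product law costs $O(k^4\sqrt{h_j}/L)$.

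What remains is the mean over $\pi$ of $F_k(\boldsymbol p)$, where by Eq. (C2)
$$p_x=p+\frac{p'}L\big(c_{s-k-j}(\pi^{-1}x)-x_b\big)+O(j^2/L^2).$$
The midpoints form a martingale, so $c_{s-k-j}(\pi^{-1}x)$ has mean $c_{s-k}(x)$. Taylor expansion now gives
$$|L\xi^{(k)}_{s,b}-p'R_k(p)|\le Ck^4\sqrt{h_j}+Ck^2j^2/L\le C/k .$$
Together with Lemma B.4, this proves Eq. (C3).

**Convergence of $R_k$.** Fix $\varepsilon>0$ and $p\in[2\varepsilon,1-2\varepsilon]$. For large $k$, take $L=(2k)^{42}$, $s=L^2$, and
$$m(z)=p+\varepsilon\sin2\pi(z-x_b/L).$$
The slope is $p'=2\pi\varepsilon e^{-2\pi^2}$. Applying Eq. (C3) with $k$ and with any $k'\in[k,2k]$ gives
$$\mathbb E\big(R_k(p)-R_{k'}(p)\big)^2\le C_\varepsilon\log^3k/k .$$
Summing over dyadic scales, $R_k(p)$ converges in mean square to some $R(p)$, locally uniformly in $p$. Define
$$\Gamma_q(p,\tilde p)=2\,\mathbb E[R(p)R(\tilde p)].$$
This kernel is continuous and positive semidefinite. For the same profile, $L\nabla_b\bar n_{s-1}\to-2p'$. Equation (C1) therefore gives $\mathbb ER(p)^2\ge1/(4q^4-1)$.

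**The limit.** Denote the variables for the second profile by $\xi'_{s,b}$. Orthogonality gives
$$L\kappa(\rho[m],\rho[\tilde m])=L^{-3}\sum_{s,b}(Lg_{s,b})^2\,\mathbb E[L\xi_{s,b}\cdot L\xi'_{s,b}].$$
For $s<L^{1/3}$, the variable $\xi_{s,b}$ is $F_s$ evaluated at the initial densities. Hence $|L\xi_{s,b}|\le Cs^2$, and these layers contribute $O(L^{-1/3})$.

On the remaining layers use Eq. (C3) with $k=\lfloor L^{1/42}\rfloor$. The weighted sum of the squared errors is $O(\log^4L/k)\to0$. By Cauchy–Schwarz we may replace $L\xi_{s,b}$ by $p'R(p)$, and likewise for the second profile. There are $L/2$ bonds per layer, so the resulting Riemann sum converges to the stated integral. ∎

## D. Efficient measurement protocol and optimality of regression

*Proof of Theorem 2(c).* Compute the weights $g_{s,b}$ classically, and put $Z=\sum g_{s,b}^2\le C\sqrt t$. If $Z=0$ the kernel vanishes. Otherwise repeat the following steps.

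1. Draw $(s,b)$ with probability $g_{s,b}^2/Z$, and draw $s$ layers from the prior.
2. Apply these layers separately to one copy of $\rho$ and one copy of $\rho'$.
3. Measure $J_b$ on each copy, and record $Z$ times the product of the outcomes.

The recorded value has mean $\kappa(\rho,\rho')$ and modulus at most $Z/4$. By Hoeffding's inequality, $O(t^2\varepsilon^{-2}\log(2/\delta))$ repetitions suffice.

Labels and means are expectation values of the computational-basis observables $O$ and $O_0$, whose spectra lie in $[0,L]$. Each needs $O(L^2t\,\varepsilon^{-2}\log(2/\delta))$ shots. ∎

*Proof of Corollary 1.* Let $G_0$ and $\boldsymbol G=(G_1,\dots,G_N)$ be the values of $t^{1/4}(f_U-\mu)$ on the test and training states. By Theorem 1 and the Cramér–Wold theorem, they converge jointly in law to a Gaussian vector. Their second moments are bounded.

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_N)$, and put $a_j(\boldsymbol y)=\mathbb E[G_0^j\,\gamma(\boldsymbol y-\boldsymbol G)]$. The optimal rescaled error is
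$$\int\big(a_2-a_1^2/a_0\big)\,d\boldsymbol y,$$
and the integrand is nonnegative. The functions $a_0$ and $a_1$ converge pointwise to their Gaussian counterparts, and $\liminf a_2$ is at least its Gaussian counterpart. By Fatou's lemma, the optimal error is asymptotically at least the Gaussian posterior variance.

The error of the linear predictor (1) depends only on the covariances. It therefore converges to exactly that variance. ∎
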